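\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bmu}{\boldsymbol{\mu}}

\title{Spectral Masks Set the Worst-Case Speed of Dual Decomposition for Dynamic Spectrum Management}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic spectrum management (DSM) algorithms commonly alternate between solving nonconvex per-tone problems and updating power prices. Tsiaflakis, Necoara, Suykens and Moonen used smoothing to reduce the iteration count from $O(1/\epsilon^2)$ to $O(1/\epsilon)$ for convex approximations, and proposed smoothing with tone interleaving for the nonconvex problem. We determine how fast such schemes can be in the worst case over channels and numbers of users. We consider flat spectral masks and deterministic methods that learn the channel only from exact per-tone solutions. Prices and nondecreasing separable prox-terms of bounded curvature may be chosen freely on every tone. If each user's budget is a fraction $\rho\in(0,1)$ of the power its mask allows, or is redundant, then $(1+o(1))\rho(1-\rho)/(2\pi\epsilon^2)$ iterations are necessary and sufficient for dual accuracy $\epsilon$, in nats per tone and unit weight. Smoothing and interleaving thus improve neither the exponent nor the constant of the best unsmoothed method. Without masks the count is of order $1/\epsilon$, up to a logarithmic factor, despite nonconvexity. One per-user price update, with no stepsize and no smoothing, gives both upper bounds. For slightly inexact solvers and exponentially many users, an $\Omega(1/\epsilon^2)$ bound also holds for finding the spectra, even with equal weights, equal direct gains and zero duality gap.
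\end{abstract}

\section{Introduction}

Crosstalk couples the data rates of digital subscriber lines (DSL) that share a cable. Dynamic spectrum management (DSM) responds by choosing their transmit spectra jointly, usually by constrained weighted rate sum maximization (cWRS). This problem is nonconvex and NP-hard \cite{LZ}. The standard approach is dual decomposition \cite{OSB,YL}: a master announces power prices, the tones are optimized separately, and the master revises the prices. We call one such iteration a \emph{sweep}. The duality gap left by this approach has been studied closely \cite{YL,LZ,BT}. Our subject is the number of sweeps.

Tsiaflakis, Necoara, Suykens and Moonen \cite{TNSM} brought the smoothing method of \cite{Nes,NS} to DSM. For convex approximations of cWRS they proved a bound of $O(1/\epsilon)$ sweeps, against $O(1/\epsilon^2)$ for subgradient updates. They also applied the scheme directly to the nonconvex problem. There they found that strong symmetric crosstalkers create ties between per-tone optima, which invalidate the proof. They proposed to interleave the tied optima over the tones, and reported large gains in simulations. This leaves open whether smoothing, interleaving or any better update can guarantee $O(1/\epsilon)$ sweeps in the presence of ties.

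Known lower bounds do not settle this question. The $\Omega(1/\epsilon^2)$ bounds for nonsmooth convex minimization \cite{NY,BGP} concern arbitrary Lipschitz functions and local oracles. The closest result, by Klein and Young \cite{KY}, concerns Lagrangian methods that average the answers of a linear optimization oracle over an arbitrary polytope. Neither setting lets the method change the subproblems, which is how smoothing escapes these bounds. Moreover, the duals of cWRS form a special class of functions, and we shall see that without masks the exponent $2$ is wrong for this class.

In this paper we find the best error attainable after $T$ sweeps, uniformly in the number of users, up to an additive $O(\ln T/T)$. We assume flat masks and deterministic methods that use the per-tone solvers as black boxes (Definition~\ref{def:method}). The answer is half the mean absolute deviation of a binomial frequency, whose parameter $\rho$ is the ratio of the power budget to the total power allowed by the mask. The lower bound allows tone-dependent prices and prox-terms, and gives the master \emph{all} global optima on each tone. The upper bound uses plain prices and one global optimum per tone. A second lower bound treats primal recovery from slightly inexact solutions.

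Sections~\ref{sec:model} and \ref{sec:dsm} give the model and the class of algorithms. Section~\ref{sec:dual} proves the lower bound, presents the matching update and combines the two in Corollary~\ref{cor:main}. Section~\ref{sec:primal} treats primal recovery.

\section{System Model}\label{sec:model}

There are $N$ users and $K$ synchronous tones, and interference is treated as noise. We measure the power $s_k^n$ of user $n$ on tone $k$ in units of $P^{n,\mathrm{tot}}/K$, where $P^{n,\mathrm{tot}}$ is its budget. The noise level and the SNR gap are absorbed into the direct gains $\gamma_k^n\ge0$ and the crosstalk gains $h_k^{n,m}\ge 0$. With weights $w_n>0$, the weighted rate on tone $k$, in nats, is
\[
f_k(\s_k)=\sum_n w_n\ln\Big(1+\frac{\gamma_k^ns_k^n}{I_k^n}\Big),\qquad I_k^n=1+\sum_{m\ne n}h_k^{n,m}s_k^m .
\]
The average weighted rate and the average power of user $n$ are
\[
f(\s)=\frac1K\sum_kf_k(\s_k),\qquad p^n(\s)=\frac1K\sum_ks_k^n .
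\]

Each user has a flat mask, written as $0\le s_k^n\le1/\rho_n$ with $\rho_n\in[0,1]$. Thus $\rho_n$ is the fraction of the tones that the user can afford to fill to the mask. The value $\rho_n=0$ means that there is no mask, and $\rho_n=1$ means that the budget is redundant. We normalize the weights by
\[
\sum_{n:\,\rho_n<1}w_n=1 .
\]

\section{Dynamic Spectrum Management}\label{sec:dsm}

\subsection{The optimization problem}

Problem cWRS is to maximize $f(\s)$ subject to the masks and to $p^n(\s)\le1$ for all $n$. We write the Lagrange multipliers as $w_n\mu_n$ and call $\mu_n$ the price of user $n$. The dual function is
\[
g(\bmu)=\frac1K\sum_k\ \sup_{0\le s_k^n\le1/\rho_n}\Big\{f_k(\s_k)-\sum_nw_n\mu_ns_k^n\Big\}+\sum_nw_n\mu_n ,
\]
and $g^*=\inf_{\bmu\ge0}g(\bmu)$.

Let $\Theta_T^\nu$ be the frequency of successes in $T$ independent trials with success probability $\nu$. Our bounds involve
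\[
\Delta_T(\rho)=\E\,[\Theta_T^\rho-\rho]^+ .
\]
We have $\Delta_T(0)=0$. For fixed $0<\rho<1$, the central limit theorem gives $\Delta_T(\rho)\sim\sqrt{\rho(1-\rho)/(2\pi T)}$.

\subsection{Dual decomposition algorithms}

\begin{definition}\label{def:method}
A \emph{$T$-sweep method} is a deterministic algorithm that is given $N$, $K$, the weights and the masks, but not the gains. It first fixes an arbitrary finite $M\ge0$. In each of $T$ sweeps it then chooses a \emph{tariff} $\tau_k^n$ for every user and tone. A tariff is a nondecreasing $C^2$ function with $\tau(0)=0$ and $\tau''\le M$. If $\rho_n=0$ we also require $\tau(s)/\ln s\to\infty$. For every $k$ the method receives the optimal value and the set of all global maximizers of
\begin{equation}\label{eq:slave}
\max_{0\le s_k^n\le1/\rho_n}\ f_k(\s_k)-\sum_n\tau_k^n(s_k^n).
\end{equation}
Its tariffs and its output may depend on earlier replies in any way.
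\end{definition}

Subgradient, bundle and cutting plane methods use linear tariffs. The direct algorithm of \cite{TNSM}, with the prox-function $\|\s_k\|^2$ used there, has tariffs $\lambda_ns+cs^2$. Its interleaving step selects among the maximizers, and so is also covered.

For $0\le\rho<1$, define the minimax error
\[
\mathcal E_T(\rho)=\inf_{\text{methods}}\ \sup_{\text{instances}}\ \big(g(\hat\bmu)-g^*\big).
\]
Here $\hat\bmu\ge0$ is the output of a $T$-sweep method. The instances have arbitrary $N$, $K$, weights and gains, and $\rho_n\in\{\rho,1\}$ for all $n$.

\section{Limits of Dual Decomposition}\label{sec:dual}

\subsection{A lower bound for smoothing and interleaving}

A \emph{conflict channel} is specified by a graph on the users, direct gains $\gamma^n>0$ and a number $G$. It is the same on all tones, with $h^{n,m}=h^{m,n}=G$ for adjacent users and no crosstalk otherwise. We first show that tariffs cannot make adjacent users share a tone. The last step of the proof is a second-order argument of the kind used by Hayashi and Luo \cite{HL}.

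\begin{lemma}\label{lem:excl}
Fix $N$, the weights, $M$ and a finite set of possible direct gains. For all sufficiently large $G$, and for all graphs and tariffs, the active users of every maximizer of (\ref{eq:slave}) form an independent set.
\end{lemma}

\begin{IEEEproof}
We omit the tone index. Implied constants depend only on the fixed data. Take a maximizer, and call a user \emph{disturbed} if it is active and has an active neighbor.

Let $a,b$ be adjacent and active, and put $\chi=\gamma^bs^b/I^b$. Since $s^a$ can be decreased and its tariff is nondecreasing,
\[
0\le\frac{\partial f}{\partial s^a}\le\frac{w_a\gamma^a}{I^a}-\frac{w_bG}{I^b}\,\frac{\chi}{1+\chi}.
\]
Multiplying by $s^b$ and using $I^a\ge Gs^b$ gives $\chi^2/(1+\chi)=O(G^{-2})$. So every disturbed user has rate $O(1/G)$.

Now switch off all neighbors of $a$. They lose $O(1/G)$ in total, no other rate decreases, and no tariff increases. The rate of $a$ becomes $\ln(1+\gamma^as^a)$, so optimality forces $s^a=O(1/G)$. This holds for every disturbed user. Hence $I^a,I^b=O(1)$, and $0<s^a,s^b<1$ for large $G$.

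We can therefore move both ways along the direction that raises $s^a$ and lowers $s^b$ at unit speed. Along it, the rate of $a$ has second derivative
\[
\frac{G^2}{(I^a)^2}-\frac{(G-\gamma^a)^2}{(I^a+\gamma^as^a)^2}\ \ge\ \frac{\gamma^a(2G-\gamma^a)}{(I^a)^2}=\Omega(G),
\]
and likewise for $b$. The other rates are convex in the interference, and the tariffs contribute at least $-2M$. For large $G$ the total is positive, which is impossible at a maximum.
\end{IEEEproof}

The next lemma is a standard rounding argument, as in \cite{BF}. We write $\phi(U)=\sum_{n\in U}\phi(n)$.

\begin{lemma}\label{lem:round}
Given $\nu\in[0,1]$ and at most $D$ nonnegative functions on a finite set $R$, there is a set $U\subseteq R$ such that each of these functions $\phi$ satisfies
\[
\nu\phi(R)-D\max_R\phi\ \le\ \phi(U)\ \le\ \nu\phi(R).
\]
\end{lemma}

\begin{IEEEproof}
The points $x\in[0,1]^R$ with $\sum_nx_n\phi(n)=\nu\phi(R)$ for all $\phi$ form a nonempty polytope. A vertex has at most $D$ fractional coordinates. Round them down.
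\end{IEEEproof}

For one user with direct gain $\gamma$ and mask $1/\rho$, put
\[
v(\mu)=\sup_{0\le s\le1/\rho}\{\ln(1+\gamma s)-\mu s\},\qquad u(\theta)=\theta\ln\Big(1+\frac{\gamma}{\max(\theta,\rho)}\Big),
\]
with $u(0)=0$. Then $u(\theta)$ is the largest rate that the user can collect on a fraction $\theta$ of the tones, and
\begin{equation}\label{eq:u}
u(\theta)=\inf_{\mu>0}\{\theta v(\mu)+\mu\}.
\end{equation}
For $\theta>0$ the value $u(\theta)$ is attained at $\mu(\theta)=0$ if $\theta\le\rho$, and at $\mu(\theta)=\gamma\theta/(\gamma+\theta)$ otherwise. By (\ref{eq:u}), $u$ is concave and nondecreasing.

\begin{theorem}\label{thm:lower}
Let $0\le\rho\le\nu$, $0<\nu<1$, $0<\delta<1$ and $K,T\ge1$. For every $T$-sweep method there is an instance with a $K$-tone conflict channel and $\rho_n\in\{\rho,1\}$ on which
\[
g(\hat\bmu)-g^*\ \ge\ \E\Big[\Theta\ln\frac{\max(\Theta,\rho)}{\nu}\Big]-4\delta,\qquad\Theta=\Theta_{T+1}^\nu .
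\]
The number of users is polynomial in $K$, $T$, $1/\delta$ and $1/\nu$.
\end{theorem}

\begin{IEEEproof}
We build the channel while the method runs, in the manner of the resisting oracles of \cite{NY}. At most one ``leader'' can use a tone, and it decides which ``followers'' may join it. Each sweep will reveal only one new set of followers.

\emph{Step 1: the users.} There are $F$ followers, each with weight $1/F$, mask parameter $\rho$ and direct gain $\gamma=1/\delta$. No two followers are adjacent. There are also $KT+1$ leaders, each with mask parameter $1$ and the same arbitrary weight $w_0>0$. Any two leaders are adjacent.

Put $J=T+1$, $\mu^{(0)}=\delta$ and $\mu^{(c)}=\mu(c/J)$ for $1\le c\le J$. Let $B=1+\max_cv(\mu^{(c)})$, which is $O(\ln(J/\delta))$. Each leader will receive a type $i\in\{1,\dots,J\}$. A leader of type $i$ is adjacent to exactly the followers outside a set $U_i$, and its direct gain $\gamma_i$ is defined by
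\[
w_0\ln(1+\gamma_i)=B+\delta(J-i)/J .
\]
Let $\beta=\delta/(J(B+1))$. Then
\begin{equation}\label{eq:ratio}
\ln(1+\gamma_iy)\ge(1+\beta)\ln(1+\gamma_jy)\qquad(i<j,\ 0\le y\le1).
\end{equation}
Indeed, this holds at $y=0$ and $y=1$, and the left side is a concave function of $\ln(1+\gamma_jy)$ because $\gamma_i>\gamma_j$. Finally let $D=KT+1+J^2$ and $H=\lfloor D/\beta\rfloor+1$, and take $F>KTH$.

\emph{Step 2: the replies.} Let $R_0$ be the set of all followers. Given the tariffs of sweep $i$, let
\[
\phi_{i,k}(n)=\max_{0\le s\le1/\rho}\{F^{-1}\ln(1+\gamma s)-\tau_k^n(s)\}\ \ge0
\]
be the best net gain of follower $n$ on tone $k$ in the absence of crosstalk. We proceed as follows.
\begin{enumerate}
\item For each tone $k$, mark the $H$ followers with the largest values of $\phi_{i,k}$. Let $R_i$ be $R_{i-1}$ without the marked followers.
\item Choose $U_i\subseteq R_i$ by Lemma~\ref{lem:round}. The functions are all $\phi_{j,k}$ with $j\le i$, the indicators of the sets $Q_c$ of followers that lie in exactly $c$ of $U_1,\dots,U_{i-1}$, and the indicators of the sets $Q_c\cap U_j$ with $j<i$.
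\item For each tone $k$, consider the leaders that had no type when the sweep began. Give type $i$ to one that maximizes $\max_{0\le y\le1}\{w_0\ln(1+\gamma_iy)-\tau_k^\ell(y)\}$ over these leaders $\ell$.
\item Reply by solving (\ref{eq:slave}) over the spectra whose active users form an independent set and include no untyped leader.
\end{enumerate}
The reply uses only data that are already fixed, and does not depend on $G$.

When the method outputs $\hat\bmu$, put $R_J=R_T$ and choose $U_J$ as in item 2, with $n\mapsto\hat\mu_n$ in place of the functions $\phi_{J,k}$. At most $D$ functions are used each time. All remaining leaders, of which there is at least one, receive type $J$. Last, choose $G$ by Lemma~\ref{lem:excl}.

\emph{Step 3: the replies are exact.} Fix a sweep $i$ and a tone $k$. Write $\phi=\phi_{i,k}$ and $\bar\phi=\max_{R_i}\phi$. By Lemma~\ref{lem:excl}, it suffices to show that no maximizer activates a leader $\ell$ of type $j>i$.

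Suppose one does, at power $y>0$, and let $r=w_0\ln(1+\gamma_jy)>0$. The optimal value $V$ then satisfies
\[
V\le r-\tau_k^\ell(y)+\phi(U_j).
\]
Using no leader achieves $\phi(R_0)$. Since $U_j\subseteq R_i$ omits the $H$ marked followers,
\[
r\ge\phi(R_0)-\phi(U_j)\ge H\bar\phi .
\]
Together with $r>0$, this gives $\beta r>D\bar\phi$. The choice of $U_i$ and $U_j$ gives
\[
\phi(U_i)\ge\nu\phi(R_i)-D\bar\phi\ge\nu\phi(R_j)-D\bar\phi\ge\phi(U_j)-D\bar\phi .
\]
By (\ref{eq:ratio}), the leader selected for tone $k$ in item 3, together with the followers in $U_i$, achieves at least
\[
(1+\beta)r-\tau_k^\ell(y)+\phi(U_j)-D\bar\phi>V .
\]
This is a contradiction.

\emph{Step 4: the error.} For a uniformly random follower, let $\xi_j$ indicate membership in $U_j$, and put $C=\xi_1+\dots+\xi_J$. Fix $j$. Classify the followers by $\xi_1+\dots+\xi_{i-1}$, and also by $\xi_j$ if $j<i$. The set $U_i$ contains a fraction $\nu$ of each class, up to $O(D+KTH)$ followers. By induction on $i$, the law of $(\xi_j,C)$ is within total variation $O(J^2(D+KTH)/F)$ of its law for independent Bernoulli($\nu$) variables. For such variables $\E[\xi_j\mid C]=C/J$. Below, $o(1)$ denotes the resulting errors as $F\to\infty$.

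Give each follower the price $\mu^{(C)}$ and each leader the price $0$. By Lemma~\ref{lem:excl}, at most one leader is active at an optimum. Without a leader the per-tone value is at most $B$. Hence
\begin{align*}
g^*&\le B+\delta+\max_j\E[\xi_jv(\mu^{(C)})]+\E\,\mu^{(C)}\\
&=B+\delta+\E[\Theta v(\mu^{(J\Theta)})+\mu^{(J\Theta)}]+o(1)\ \le\ B+2\delta+\E\,u(\Theta)+o(1).
\end{align*}

To bound $g(\hat\bmu)$, activate a leader of type $J$ at power $1$ and the followers in $U_J$ at power $1/\nu\le1/\rho$. The price terms have a nonnegative sum, because $\sum_{U_J}\hat\mu_n\le\nu\sum_{R_0}\hat\mu_n$. Thus $g(\hat\bmu)\ge B+u(\nu)-o(1)$.

Finally, $\E\,\Theta=\nu$ and
\[
0\le u(\theta)-\theta\ln\gamma+\theta\ln\max(\theta,\rho)\le1/\gamma=\delta .
\]
So $u(\nu)-\E\,u(\Theta)\ge\E[\Theta\ln(\max(\Theta,\rho)/\nu)]-\delta$. A polynomially large $F$ makes the $o(1)$ terms sum to at most $\delta$.
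\end{IEEEproof}

\textbf{Remark:} The leaders need either a large total weight or large direct gains. A small $w_0$ makes their total weight negligible, so the bound does not depend on leaving them out of the normalization. Section~\ref{sec:primal} gives a construction without leaders.

\subsection{A price update that attains the lower bound}

A per-tone solution provides more than a subgradient, because it can be rescaled with a loss that is bounded independently of the channel. The following inequality is a relative of the rate bounds behind SCALE \cite{SCALE} and CA-DSB \cite{DSB}. We write $\bt\circ\s$ for the componentwise product.

\begin{lemma}\label{lem:scale}
Let $\s$ maximize (\ref{eq:slave}) on tone $k$ for the tariffs $w_n\mu_ns$, and put $\bar\mu_n=\max(\mu_n,\rho_n)$. Then $\bar\mu_ns^n\le1$, with strict inequality if $\rho_n=0$. If $t_n>0$ and $\rho_nt_n\le\bar\mu_n$ for all $n$, then $\bt\circ\s$ satisfies the masks and
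\begin{equation}\label{eq:scale}
f_k(\bt\circ\s)\ge f_k(\s)+\sum_nw_n\big[\ln t_n+(t_n-1)(\bar\mu_ns^n-1)\big].
\end{equation}
\end{lemma}

\begin{IEEEproof}
Define $q_n$ by $w_nq_n=s^n\,\partial f_k/\partial s^n$. Only the rate of user $n$ increases with $s^n$, so $q_n<1$. Optimality gives $q_n\ge\mu_ns^n$, with equality below the mask. At the mask, $q_n<1=\rho_ns^n$. In all cases,
\[
\mu_ns^n\le q_n\le\bar\mu_ns^n,\qquad\mu_ns^n<1 .
\]
This proves the first claim, and then $\rho_nt_ns^n\le\bar\mu_ns^n\le1$.

The function
\[
f_k(\bt\circ\s)-\sum_nw_n\ln t_n=\sum_nw_n\ln\Big(\frac1{t_n}+\frac{\gamma_k^ns^n}{1+\sum_{m\ne n}h_k^{n,m}t_ms^m}\Big)
\]
is convex in $\bt$, because sums of log-convex functions are log-convex. Its tangent inequality at $\bt=\mathbf 1$ is (\ref{eq:scale}) with $q_n$ in place of $\bar\mu_ns^n$. If $t_n\le1$, replacing $q_n$ by $\bar\mu_ns^n$ can only lower the bound. If $t_n>1$, then $\rho_nt_n\le\bar\mu_n$ forces $\bar\mu_n=\mu_n$, so $q_n=\bar\mu_ns^n$.
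\end{IEEEproof}

The lemma will give each user a loss function of its own price that is linear on $[0,\rho]$ and logarithmic on $[\rho,1]$. Algorithm~\ref{alg} treats the first interval with Cover's binary predictor \cite{C65}, and the second with a variant of his universal portfolio \cite{C91}. It uses the functions
\[
V_j(Z)=\E\,[Z+S_j-\rho T]^+,\qquad S_j\sim\mathrm{Binomial}(j,\rho).
\]
Users with $\rho_n=1$ keep the price $0$ and are not rescaled.

\begin{algorithm}
\caption{Price update of a user with $\rho=\rho_n<1$ (user index omitted)}\label{alg}
\begin{algorithmic}[1]
\STATE $Z:=0$, and $L(x):=0$ for $x\in[\rho,1]$
\FOR{$i=1,\dots,T$}
\STATE $a_i:=\rho\,[V_{T-i}(Z+1)-V_{T-i}(Z)]$
\STATE $x_i:=\int_\rho^1xe^{-L(x)}dx\,\big/\int_\rho^1e^{-L(x)}dx$
\STATE announce the price $\mu_i:=a_i+x_i-\rho$
\STATE observe the own average power $p_i$ in the spectra $\s^{(i)}$, formed from any one maximizer per tone
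\STATE $\bar\mu_i:=\max(\mu_i,\rho)$ and $t_i(x):=1/(1-\bar\mu_ip_i+xp_i)$
\STATE $L(x):=L(x)+x+\ln t_i(x)$ and $Z:=Z+\rho p_it_i(\rho)$
\ENDFOR
\STATE output $\hat\mu:=\frac1T\sum_i\mu_i$, and let $x^*$ minimize $L$ on $[\rho,1]$
\STATE form $\tilde\s^{(i)}$ by multiplying the own powers in $\s^{(i)}$ by $t_i(x^*)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For every channel and all flat masks, the spectra $\tilde\s^{(i)}$ satisfy the masks, and $\frac1T\sum_ip^n(\tilde\s^{(i)})\le1$ for all $n$. Moreover,
\begin{equation}\label{eq:upper}
g(\hat\bmu)-g^*\ \le\ g(\hat\bmu)-\frac1T\sum_{i=1}^Tf(\tilde\s^{(i)})\ \le\ \sum_{n:\,\rho_n<1}w_n\Delta_T(\rho_n)+\frac{3\ln(T+1)+5}{T}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: reduction to one user.} Fix a user with $\rho<1$. We have $a_i\in[0,\rho]$ and $x_i\in(\rho,1)$, so $0<\mu_i<1$. By Lemma~\ref{lem:scale}, $\bar\mu_ip_i\le1$, strictly if $\rho=0$. Hence, for $x\in[\rho,1]$,
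\begin{equation}\label{eq:t}
0<t_i(x)<\infty,\qquad xp_it_i(x)\le1,\qquad\rho\,t_i(x)\le\bar\mu_i .
\end{equation}
The last inequality holds because $\bar\mu_i/t_i(x)$ is a convex combination of $\bar\mu_i$ and $x$. It shows that the masks are respected.

For $x\in[0,1]$ define
\[
\ell_i(x)=\ln t+(t-1)(\bar\mu_ip_i-1)+x(1-tp_i),\qquad t=t_i(\max(x,\rho)).
\]
This function is affine on $[0,\rho]$ and equals $x+\ln t_i(x)-\bar\mu_ip_i$ on $[\rho,1]$. On both intervals $\ell_i'(x)=1-tp_i$, so $\ell_i$ is convex. Also $\ell_i(\mu_i)=\mu_i(1-p_i)$.

Let $x^\circ$ minimize $\Lambda=\sum_i\ell_i$ on $[0,1]$. The minimizer on $[\rho,1]$ is unique, so $x^*=\max(x^\circ,\rho)$. By (\ref{eq:t}), $\Lambda'(1)\ge0$. Therefore
\[
\Lambda'(x^\circ)=T-\sum_it_i(x^*)p_i\ge0,\qquad x^\circ\Lambda'(x^\circ)=0 .
\]
The inequality is the asserted power constraint. By weak duality it implies the first inequality in (\ref{eq:upper}).

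Restore the user index, and let sums run over the users with $\rho_n<1$. The definition of $g$, and (\ref{eq:scale}) averaged over the tones, give
\begin{align*}
g(\bmu_i)&=f(\s^{(i)})+\sum_nw_n\ell_{i,n}(\mu_{i,n}),\\
f(\tilde\s^{(i)})&\ge f(\s^{(i)})+\sum_nw_n\big[\ell_{i,n}(x_n^\circ)-x_n^\circ\ell_{i,n}'(x_n^\circ)\big].
\end{align*}
Subtract, sum over $i$, and use the convexity of $g$. It remains to prove, for each user,
\begin{equation}\label{eq:regret}
\sum_i\ell_i(\mu_i)-\Lambda(x^\circ)\le T\Delta_T(\rho)+3\ln(T+1)+5 .
\end{equation}

The points $\mu_i$ and $\rho$ lie in $[a_i,x_i]$ and have sum $a_i+x_i$. By convexity, $\ell_i(\mu_i)+\ell_i(\rho)\le\ell_i(a_i)+\ell_i(x_i)$. Convexity also gives $\min_{[0,\rho]}\Lambda+\min_{[\rho,1]}\Lambda=\Lambda(x^\circ)+\Lambda(\rho)$. So the left side of (\ref{eq:regret}) is at most $\mathcal R_1+\mathcal R_2$, where
\[
\mathcal R_1=\sum_i\ell_i(a_i)-\min_{[0,\rho]}\Lambda,\qquad\mathcal R_2=\sum_i\ell_i(x_i)-\min_{[\rho,1]}\Lambda .
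\]

\emph{Step 2: the interval $[0,\rho]$.} If $\rho=0$ then $\mathcal R_1=0$. Otherwise put $\alpha_i=a_i/\rho$, $z_i=\rho p_it_i(\rho)\in[0,1]$ and $Z_i=z_1+\dots+z_i$. Then
\[
\mathcal R_1=\sum_i\alpha_i(\rho-z_i)+V_0(Z_T).
\]
Since $V_{T-i}$ is convex, $V_{T-i}(Z_i)\le V_{T-i}(Z_{i-1})+\alpha_iz_i$. Thus
\[
\alpha_i(\rho-z_i)+V_{T-i}(Z_i)\le V_{T-i}(Z_{i-1})+\rho\alpha_i=V_{T-i+1}(Z_{i-1}).
\]
Summing over $i$ gives $\mathcal R_1\le V_T(0)=T\Delta_T(\rho)$.

\emph{Step 3: the interval $[\rho,1]$.} Let $\Lambda_j=\ell_1+\dots+\ell_j$, and let $W_j$ be the average of $e^{-\Lambda_j}$ over $[\rho,1]$. Let $X_j$ have density proportional to $e^{-\Lambda_j}$ on this interval, so that $x_i=\E X_{i-1}$. With $X=X_{i-1}$,
\[
\frac{W_i}{W_{i-1}}\,e^{\ell_i(x_i)}=\E\Big[e^{x_i-X}\,\frac{t_i(x_i)}{t_i(X)}\Big]\le\E\,e^{x_i-X}\le1+\operatorname{Var}X .
\]
The first inequality holds because the first factor is decreasing in $X$, while the second is affine and nondecreasing with mean $1$. The second uses $e^y\le1+y+y^2$ for $|y|\le1$. Hence
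\begin{equation}\label{eq:mix}
\sum_i\ell_i(x_i)\le-\ln W_T+\sum_{j=0}^{T-1}\operatorname{Var}X_j .
\end{equation}

We claim that $\operatorname{Var}X_j\le2/j$ for $j\ge1$. Write $\Lambda_j'=j(1-P)$, where $P=\frac1j\sum_{i\le j}p_it_i$. Since $(p_it_i)'=-(p_it_i)^2$, we have $P'\le-P^2$. Let $y$ minimize $\Lambda_j$ on $[\rho,1]$, and let $x$ be in this interval. If $x>y$, then $P(y)\le1$, and so $P(x)\le1/(1+x-y)$. If $x<y$, then $P(y)\ge1$, and so $P(x)\ge1+y-x$. In both cases
\[
(x-y)\Lambda_j'(x)\ge j(x-y)^2/2 .
\]
Integration by parts gives $\E[(X_j-y)\Lambda_j'(X_j)]\le1$, as both boundary terms are nonpositive. This proves the claim. The variances in (\ref{eq:mix}) therefore sum to at most $3+2\ln T$.

To bound $W_T$ we use the shrinking argument of \cite{BK}. The points $x=(Tx^*+x')/(T+1)$ with $x'\in[\rho,1]$ fill a fraction $1/(T+1)$ of the interval. They satisfy $x\le x^*+1/T$ and $t_i(x)\le(1+1/T)\,t_i(x^*)$, so $\Lambda(x)\le\Lambda(x^*)+2$. Thus $-\ln W_T\le\Lambda(x^*)+2+\ln(T+1)$. We obtain $\mathcal R_2\le3\ln(T+1)+5$, which proves (\ref{eq:regret}).
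\end{IEEEproof}

\begin{corollary}\label{cor:main}
For $0\le\rho<1$ and $T\ge1$,
\[
\Delta_{T+1}(\rho)\ \le\ \mathcal E_T(\rho)\ \le\ \Delta_T(\rho)+\frac{3\ln(T+1)+5}{T},
\]
and $\mathcal E_T(\rho)\ge1/(4(T+1))$ if $\rho\le1/2$. As $\epsilon\to0$, the least $T$ with $\mathcal E_T(\rho)\le\epsilon$ is
\[
(1+o(1))\,\frac{\rho(1-\rho)}{2\pi\epsilon^2}\qquad\text{for fixed }0<\rho<1 .
\]
For $\rho=0$ it is $\Omega(1/\epsilon)$ and $O(\epsilon^{-1}\ln(1/\epsilon))$.
\end{corollary}

\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:upper}. For $\rho>0$, use Theorem~\ref{thm:lower} with $\nu=\rho$ and $\delta\to0$, and note that $\theta\ln(\theta/\rho)\ge\theta-\rho$. For $\rho\le1/2$, use $\nu=1/2$. The symmetry of $\Theta$ and Pinsker's inequality give $\E[\Theta\ln2\Theta]\ge\E(\Theta-\frac12)^2=1/(4(T+1))$. The sweep counts follow from the asymptotics of $\Delta_T$.
\end{IEEEproof}

Jensen's inequality gives $(T+1)\Delta_{T+1}\ge T\Delta_T$. So $\mathcal E_T(\rho)=\Delta_T(\rho)+O(\ln T/T)$, uniformly in $\rho$.

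\section{A Lower Bound for Recovering the Primal Solution}\label{sec:primal}

Algorithm~\ref{alg} also yields feasible spectra when all $\rho_n>0$. Independently on each tone, use $\tilde\s^{(i)}$ with a uniformly random $i$. The resulting power $p^n$ has mean at most $1$ and variance at most $1/(\rho_nK)$. Dividing the powers of user $n$ by $\max(1,p^n)$ lowers its rate by at most $[p^n-1]^+$ and harms no other user. In expectation this adds at most $\sum_{n:\rho_n<1}w_n/(2\sqrt{\rho_nK})$ to the bound (\ref{eq:upper}).

We now show that, for $\rho=1/2$, a loss of nearly $\Delta_T(1/2)$ cannot be avoided with slightly inexact solvers, even on instances that are easy once the channel is known. An \emph{$\eta$-solver} returns, on each tone, one point whose value in (\ref{eq:slave}) is within $\eta$ of the maximum, together with that value.

The construction uses the disjointness graph of sets, familiar from hardness of approximation \cite{DS}. We need the Erd\H{o}s--Ko--Rado theorem \cite{EKR}: if any two members of a family of nonempty subsets of $\{1,\dots,T\}$ intersect, then for $j\le T/2$ the family contains at most a fraction $j/T$ of the $j$-element subsets.

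\begin{theorem}\label{thm:primal}
Let $0<\rho\le1/2$, let $\gamma,\eta,\delta>0$, let $T\ge1$, and let $K$ be even. Consider a $T$-sweep method that works with an $\eta$-solver and outputs feasible spectra $\hat\s$. There is a bipartite conflict channel with $K$ tones, $w_n=1/N$, $\gamma^n=\gamma$, $\rho_n=\rho$ and zero duality gap, and an $\eta$-solver for it, such that
\[
g^*-f(\hat\s)\ \ge\ u(\tfrac12)-\E\,u(\Theta_T^{1/2})-\delta .
\]
For $\rho=1/2$ the right side is at least $\frac{2\gamma}{1+2\gamma}\Delta_T(\frac12)-\delta$. The construction uses a number of users exponential in $T$.
\end{theorem}

\begin{IEEEproof}
\emph{Step 1: the channel.} Let $N$ be a large multiple of $2^{T+1}$. Each user will receive a label of $T+1$ bits, with all labels equally frequent. Two users are adjacent if they differ in the last bit and have no common $1$ among the first $T$ bits. We choose $G$ after $N$, large enough for Lemma~\ref{lem:excl}.

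The last bit splits the graph into two independent sets. Giving each of them half the tones, at power $2$, achieves $u(1/2)$. Users with complementary labels are adjacent, so an independent set has at most $N/2$ users. The common price $\mu(1/2)$ therefore shows that $g^*\le u(1/2)$. Thus $g^*=u(1/2)$ and the duality gap is zero.

Bit $i\le T$ is fixed in sweep $i$, and bit $T+1$ is fixed after the output. Just before bit $i$ is fixed, the users form cells $C_A$, where $A\subseteq\{1,\dots,i-1\}$ is the set of bits equal to $1$. Let $D=K(T+1)$. Given at most $D$ nonnegative functions, we can split a cell into two equal halves so that each function $\phi$ is halved up to an error $(D+1)\max\phi$. To do so, apply Lemma~\ref{lem:round} with $\nu=1/2$ and the constant function included, and then add at most $D+1$ users to $U$.

\emph{Step 2: the replies.} Define the net gains $\phi_{i,k}$ as in Theorem~\ref{thm:lower}, with $N$ in place of $F$. They lie in $[0,\ln(1+\gamma/\rho)/N]$. Every split will balance all net gains defined so far. In sweep $i$, for tone $k$ and $\phi=\phi_{i,k}$, solve
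\begin{equation}\label{eq:lp}
\max\Big\{\sum_Ay_A\phi(C_A):\ 0\le y_A\le1,\quad y_A+y_{A'}\le1\text{ whenever }A\cap A'=\emptyset\Big\}.
\end{equation}
The constraints include $A=A'=\emptyset$. An optimal vertex has entries in $\{0,\frac12,1\}$, as in \cite{NT}. Otherwise we could move the entries in $(0,\frac12)$ by $\pm\zeta$ and those in $(\frac12,1)$ by $\mp\zeta$, for small $\zeta$.

Now fix bit $i$. On tone $k$, select all users in cells with $y_A=1$. In cells with $y_A=\frac12$, select the users whose bit $i$ is $1$. The selected set is independent whatever the later bits are. Indeed, two selected users with disjoint sets $A,A'$ must have $y_A=y_{A'}=\frac12$, and then they share bit $i$. We reply with the selected users at their individually best powers and all others off. The value of this reply is that of (\ref{eq:lp}), up to $O(1/N)$.

By Lemma~\ref{lem:excl}, the true optimum is $\phi(S)$ for some independent set $S$. The final labels divide $C_A$ into classes $(A,\sigma)$ with $\sigma\in\{0,1\}^{T+2-i}$, whose $\phi$-weights are equal up to $O(1/N)$. Let $y_A$ now be the fraction of these classes that $S$ meets. If $A\cap A'=\emptyset$ and $\bar\sigma$ is the complement of $\sigma$, then $S$ cannot meet both $(A,\sigma)$ and $(A',\bar\sigma)$. So $y$ is feasible in (\ref{eq:lp}), and $\phi(S)$ exceeds the value of (\ref{eq:lp}) by at most $O(1/N)$. For large $N$ all replies are thus $\eta$-optimal.

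\emph{Step 3: the output.} Now $A$ ranges over the subsets of $\{1,\dots,T\}$. In each cell, call the $2D+3$ users with the largest powers $\hat s_k^n$ \emph{loud} on tone $k$. In the last split we also balance the $K$ indicators of loud users. Then both halves of every cell contain a loud user for every tone.

Only $O(1)$ users are ever loud, and they contribute $O(1/N)$ to $f(\hat\s)$. Call any other user \emph{served} on tone $k$ if its signal to interference and noise ratio exceeds $\gamma/G$. Let $\mathcal F_k$ be the family of sets $A$ such that $C_A$ contains a user served on tone $k$.

Suppose that $n\in C_A$ and $n'\in C_{A'}$ are served, that $A\cap A'=\emptyset$, and that $\hat s_k^n\ge\hat s_k^{n'}$. We allow $n=n'$. Some loud user of $C_A$ differs from $n'$ in the last bit. It is adjacent to $n'$ and has power at least $\hat s_k^{n'}$, so $n'$ is not served, a contradiction. Hence $\mathcal F_k$ is an intersecting family of nonempty sets.

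Let $\theta_j$ be the fraction of the $j$-element sets that belong to $\mathcal F_k$, averaged over $k$. A user served on a fraction $\theta$ of the tones has rate at most $u(\theta)+\gamma/G$. Since $u$ is concave and nondecreasing,
\[
f(\hat\s)\le2^{-T}\sum_j\binom Tju(\theta_j)+\gamma/G+O(1/N).
\]
For $j\le T/2$, the Erd\H{o}s--Ko--Rado theorem gives $\theta_j\le j/T$. Also $\theta_{T-j}\le1-\theta_j$, since no $\mathcal F_k$ contains both a set and its complement. The function $u(\theta)+u(1-\theta)$ is nondecreasing on $[0,\frac12]$, so
\[
u(\theta_j)+u(\theta_{T-j})\le u(j/T)+u(1-j/T).
\]
Thus $f(\hat\s)\le\E\,u(\Theta_T^{1/2})+\delta$ for large $N$ and $G$.

For $\rho=1/2$, the two one-sided tangents of $u$ at $1/2$ give
\[
u(\theta)\le\theta\ln(1+2\gamma)-\frac{2\gamma}{1+2\gamma}\,[\theta-\tfrac12]^+ .
\]
Taking expectations proves the last bound.
\end{IEEEproof}

\section{Conclusion}

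With flat masks and black-box per-tone solvers, the worst-case speed of deterministic dual decomposition for cWRS is set by the ratio $\rho$ of budget to mask. For $0<\rho<1$, about $\rho(1-\rho)/(2\pi\epsilon^2)$ sweeps are needed, and plain prices achieve this. The $O(1/\epsilon)$ guarantee of \cite{TNSM} for convex approximations therefore has no counterpart for the nonconvex problem that is uniform in the number of users. Without masks, that rate holds on every channel up to a logarithm, with no smoothing.

The lower bounds use many users and designed crosstalk patterns. They do not contradict the gains observed in \cite{TNSM} on small binders, and for fixed $N$ cutting plane methods are eventually faster \cite{NY}. We have not determined whether the logarithm at $\rho=0$ is necessary, or the leading constant for masks that vary with frequency.

\end{document}
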